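\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bols}{\hat\beta^{\mathrm{OLS}}}
\newcommand{\bslope}{\hat\beta^{\mathrm{SLOPE}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\patt}{patt}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A short proof of pattern recovery by SLOPE\\ in the orthogonal design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

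\begin{abstract}
SLOPE is a penalized least squares estimator whose coordinates may vanish or coincide in absolute value. Skalski, Graczyk, Ko\l{}odziejek and Wilczy\'nski gave conditions under which, in the orthogonal design, it eventually recovers the signs, the clusters and the cluster order of the true coefficients, almost surely. We give a short, self-contained proof. It perturbs at most two coordinates of the estimator at a time and then applies the Borel--Cantelli lemma. It also works under a weaker condition on the gaps of the tuning vector, with an optimal constant. When exactly one coefficient is zero, the original statement lacks an assumption on the smallest tuning parameter, and we give the necessary and sufficient condition for that case.
\end{abstract}

\section{Introduction}

\subsection{Introduction and motivations}

Consider the linear model $Y=X\beta+\eps$ with a deterministic design $X\in\R^{n\times p}$, an unknown $\beta\in\R^p$ and a noise vector $\eps\in\R^n$. Throughout the paper the design is orthogonal:
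\begin{equation}\label{eq:design}
X'X=nI_p .
\end{equation}
The ordinary least squares (OLS) estimator is then $\bols=X'Y/n$, and the LASSO \cite{tib} with parameter $\lambda$ has coordinates
\[
\sign(\bols_i)\max\{|\bols_i|-\lambda/n,\,0\}.
\]
Thus LASSO moves each coordinate only slightly and sends the small ones to zero, which is why it recovers signs. We shall see that the same reasoning applies to the Sorted $\ell_1$ Penalized Estimator (SLOPE \cite{slope,sorted,zeng}),
\begin{equation}\label{eq:slope}
\bslope=\argmin_{v\in\R^p}\Big[\tfrac12\|Y-Xv\|_2^2+J_\Lambda(v)\Big],
\qquad J_\Lambda(v)=\sum_{k=1}^p\lambda_k|v|_{(k)} .
\end{equation}
Here $|v|_{(1)}\ge\dots\ge|v|_{(p)}$ are the sorted absolute values of the coordinates of $v$, and the tuning vector $\Lambda$ satisfies $\lambda_1\ge\dots\ge\lambda_p\ge0$. Its smallest gap is
\[
\Delta=\min_{1\le k<p}(\lambda_k-\lambda_{k+1}),
\]
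with $\Delta=\infty$ if $p=1$. We put $\sign(0)=0$.

\begin{definition}[SLOPE pattern \cite{geom,pattern}]
For $v\in\R^p$, the vector $\patt(v)\in\mathbb Z^p$ has coordinates $\sign(v_i)\,k_i$, where $k_i$ counts the distinct values among $|v_1|,\dots,|v_p|$ that lie in $(0,|v_i|]$.
\end{definition}

\begin{example}
$\patt(0,-7,2,7,-2.5)=(0,-3,1,3,-2)$.
\end{example}

Let $e_1,\dots,e_p$ be the standard basis of $\R^p$ and let
\[
\mathcal R=\{e_i:1\le i\le p\}\cup\{e_i+e_j,\ e_i-e_j:1\le i<j\le p\}.
\]

\begin{fact}\label{fact:signs}
The signs of the numbers $u'v$, $u\in\mathcal R$, determine $\patt(v)$.
\end{fact}

\noindent
Indeed, they include the signs of the $v_i$, and $|v_i|-|v_j|$ has the same sign as $(v_i-v_j)(v_i+v_j)$.

Now let $p$ and $\beta$ be fixed, let the noise be Gaussian, and let $n\to\infty$. The main theorem of Skalski, Graczyk, Ko\l{}odziejek and Wilczy\'nski \cite[Theorem 4.3]{source} states that $\patt(\bslope_n)\to\patt(\beta)$ almost surely, provided that
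\begin{equation}\label{eq:small}
\lambda_1^{(n)}/n\to0
\end{equation}
and that, for some $\delta>0$,
\begin{equation}\label{eq:oldgap}
\liminf_{n\to\infty}\frac{\lambda_k^{(n)}-\lambda_{k+1}^{(n)}}{\sqrt n\,(\log n)^{1/2+\delta}}>0,
\qquad k=1,\dots,p-1 .
\end{equation}
One correction is needed. The last step of the proof in \cite{source} also uses \eqref{eq:oldgap} for $k=p$, where one should read $\lambda^{(n)}_{p+1}=0$. Without a lower bound on $\lambda_p^{(n)}$, the statement can fail when $\beta$ has exactly one zero coordinate (Example~\ref{ex:zero}). We prove it as printed for all other $\beta$, and for every $\beta$ when $k=p$ is included. In the exceptional case we determine exactly when its conclusion holds.

The proof in \cite{source} has three ingredients. The first is the strong consistency of SLOPE, obtained from a saddle point representation over the dual ball of $J_\Lambda$. The other two are a clustering criterion and a characterization of support recovery by partial sums of sorted OLS coordinates. Both are inferred from the analysis of the proximal algorithm in \cite{slope,sorted}. For general designs, pattern recovery has been studied through subdifferentials \cite{pattern,unified,hejny}. The large-sample results of \cite{pattern} concern multiples of one fixed tuning vector, and those of \cite{hejny} concern penalties of order $\sqrt n$. They therefore do not cover all sequences satisfying \eqref{eq:small} and \eqref{eq:oldgap}.

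Our proof needs no duality, subdifferential or proximal algorithm. One elementary inequality shows that SLOPE treats each form $u'\bols$, $u\in\mathcal R$, much as LASSO treats a coordinate: it moves the form only slightly, and sends it to zero if it is small. By Fact~\ref{fact:signs}, this is all that pattern recovery requires.

The tools have earlier sources. The inequality is the first-order optimality condition, written with the directional derivative of $J_\Lambda$, which is also used in \cite{larsson,hejny}. Moving two coefficients towards each other to prove that they are clustered is the argument of Figueiredo and Nowak \cite[Lemma 2.1 and Theorem 2.1]{fn}, the closest precedent for our key step. They applied it to strongly correlated predictors, extending a result of Bondell and Reich \cite{oscar}; see \cite{kremer} for a related clustering criterion. The set $\mathcal R$ is the classical system of positive roots of type $B_p$, and the same forms appear in the PACS penalty \cite{pacs}. Our contribution is to state the two-coordinate argument for the signed forms $v_i\pm v_j$, so that it yields clusters and zeros together, and to reduce the asymptotic theorem to it.

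\subsection{Outline of the paper}

Section~\ref{sec:perturb} contains the inequality. Section~\ref{sec:props} applies it in the directions $\pm u$, $u\in\mathcal R$, to compare SLOPE with OLS. In Section~\ref{sec:asymp} we prove the recovery theorem and state two examples concerning its assumptions. The examples are verified in the Appendix and play no part in the proof.

\section{Approach by perturbation}\label{sec:perturb}

From now on we abbreviate
\[
y=\bols,\qquad b=\bslope .
\]
This section and the next are deterministic: $Y$ is any vector in $\R^n$.

\begin{lemma}\label{lem:first}
Let $u\in\R^p$. Put $d_i=\sign(b_i)u_i$ if $b_i\ne0$, and $d_i=|u_i|$ if $b_i=0$. There is a permutation $r$ of $\{1,\dots,p\}$ such that $r(i)<r(j)$ implies $|b_i|\ge|b_j|$, and
\begin{equation}\label{eq:first}
n\,u'(y-b)\le\sum_{i=1}^p\lambda_{r(i)}d_i .
\end{equation}
\end{lemma}

\begin{proof}
List the indices by decreasing $|b_i|$, breaking ties by decreasing $d_i$, and let $r(i)$ be the position of $i$. For all small $t\ge0$ we have $|b_i+tu_i|=|b_i|+td_i$, and these numbers are nonincreasing along the list. Hence, by \eqref{eq:design}, replacing $b$ with $b+tu$ changes the criterion in \eqref{eq:slope} by
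\[
-t\,n\,u'(y-b)+\tfrac12t^2n\|u\|_2^2+t\sum_{i=1}^p\lambda_{r(i)}d_i .
\]
This is nonnegative because $b$ is a minimizer. Divide by $t$ and let $t\downarrow0$.
\end{proof}

\section{Properties of SLOPE in the orthogonal design}\label{sec:props}

Parts (a) and (b) below are standard properties of SLOPE. Part (c) is the key step.

\begin{proposition}[SLOPE vs.\ OLS]\label{prop:threshold}
For every index $i$ the following hold.
\begin{enumerate}[label=(\alph*)]
\item $n|y_i-b_i|\le\lambda_1$.
\item If $n|y_i|\le\lambda_p$, then $b_i=0$. Conversely, if $b_i$ is the only zero coordinate of $b$, then $n|y_i|\le\lambda_p$.
\item If $j\ne i$, $s\in\{-1,1\}$ and $n|y_i-sy_j|\le\Delta$, then $b_i=sb_j$.
\end{enumerate}
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:first}, noting that $|d_k|=|u_k|$ for all $k$.

(a) Take $u=\pm e_i$. The right side of \eqref{eq:first} is at most $\lambda_1$.

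(b) Suppose that $b_i\ne0$ and take $u=-\sign(b_i)e_i$. Then $u'b<0$ and $d_i=-1$, so $n\,u'y<-\lambda_{r(i)}\le-\lambda_p$. Thus $n|y_i|>\lambda_p$. Conversely, if $b_i$ is the only zero coordinate, then $r(i)=p$, and the choices $u=\pm e_i$ give $n|y_i|\le\lambda_p$.

(c) Suppose that $b_i\ne sb_j$, and choose $u=\pm(e_i-se_j)$ so that $u'b<0$. Exchanging $i$ and $j$ changes neither the claim nor $u$, so we may assume that $r(i)<r(j)$. Then $|b_i|\ge|b_j|$, so the nonzero number $b_i-sb_j$ has the sign of $b_i$. Hence $u_i=-\sign(b_i)$ and $d_i=-1$. As $d_j\le1$,
\[
n\,u'y<n\,u'(y-b)\le-\lambda_{r(i)}+\lambda_{r(j)}\le-\Delta .
\]
Thus $n|y_i-sy_j|>\Delta$.
\end{proof}

\section{Asymptotic properties of SLOPE}\label{sec:asymp}

Fix $p$, $\beta\in\R^p$ and $\sigma>0$. For $n\ge p$ let
\[
Y^{(n)}=X^{(n)}\beta+\eps^{(n)},\qquad (X^{(n)})'X^{(n)}=nI_p,\qquad \eps^{(n)}\sim N(0,\sigma^2I_n).
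\]
The vectors $\eps^{(n)}$ are defined on one probability space, and their dependence across $n$ is arbitrary. Let $\bslope_n$ be the estimator \eqref{eq:slope} for a deterministic tuning vector $\Lambda^{(n)}$ with smallest gap $\Delta^{(n)}$. We keep writing $y$ and $b$ for the OLS and SLOPE estimators in the $n$th model.

\subsection{Asymptotic pattern recovery}

\begin{theorem}\label{thm:main}
Let $c>2$ and $\tau_n=c\,\sigma\sqrt{n\log n}$. Assume that $\lambda_1^{(n)}/n\to0$ and that $\Delta^{(n)}\ge\tau_n$ for all large $n$.
\begin{enumerate}[label=(\alph*)]
\item If the number of zero coordinates of $\beta$ is different from one, then
\begin{equation}\label{eq:recovery}
\patt(\bslope_n)\xrightarrow{a.s.}\patt(\beta).
\end{equation}
\item If $\beta_i$ is the only zero coordinate of $\beta$, then almost surely, for all large $n$,
\[
\patt(\bslope_n)=\patt(\beta)\iff n|y_i|\le\lambda_p^{(n)} .
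\]
In particular, \eqref{eq:recovery} holds if $\lambda_p^{(n)}\ge\tau_n$ for all large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $u\in\mathcal R$, the variable $n\,u'(y-\beta)=(X^{(n)}u)'\eps^{(n)}$ is centered Gaussian with variance at most $2n\sigma^2$. Its absolute value exceeds $\tau_n$ with probability at most $2\exp(-\tau_n^2/(4n\sigma^2))=2n^{-c^2/4}$, which is summable. By the Borel--Cantelli lemma, almost surely, for all large $n$,
\begin{equation}\label{eq:noise}
n\,|u'(y-\beta)|\le\tau_n\qquad\text{for all }u\in\mathcal R .
\end{equation}
Fix such an outcome and let $n$ be large. Following Fact~\ref{fact:signs}, we compare the signs of $u'b$ and $u'\beta$ for $u\in\mathcal R$.

By \eqref{eq:noise} and Proposition~\ref{prop:threshold}(a), $\|b-\beta\|_\infty\le(\lambda_1^{(n)}+\tau_n)/n\to0$. So the signs agree whenever $u'\beta\ne0$.

If $\beta_i=s\beta_j$ with $i\ne j$ and $s=\pm1$, then $n|y_i-sy_j|\le\tau_n\le\Delta^{(n)}$ by \eqref{eq:noise}. Proposition~\ref{prop:threshold}(c) gives $b_i=sb_j$.

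Only the vectors $u=e_i$ with $\beta_i=0$ remain. If also $\beta_j=0$ for some $j\ne i$, the preceding step applies with both values of $s$. Then $b_i=b_j$ and $b_i=-b_j$, so $b_i=0$. This proves (a).

If $\beta_i$ is the only zero coordinate, then $b_j\ne0$ for all $j\ne i$, and the patterns agree exactly when $b_i=0$. By Proposition~\ref{prop:threshold}(b), this is equivalent to $n|y_i|\le\lambda_p^{(n)}$. Since $n|y_i|\le\tau_n$ by \eqref{eq:noise}, the last assertion of (b) follows too.
\end{proof}

\begin{corollary}[{cf.\ \cite[Theorem 4.3]{source}}]
Assume \eqref{eq:small} and \eqref{eq:oldgap}. Then \eqref{eq:recovery} holds for every $\beta$ that does not have exactly one zero coordinate. If \eqref{eq:oldgap} also holds for $k=p$, with $\lambda_{p+1}^{(n)}=0$, then \eqref{eq:recovery} holds for every $\beta\in\R^p$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $c=3$, noting that $\tau_n=o\big(\sqrt n\,(\log n)^{1/2+\delta}\big)$.
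\end{proof}

\subsection{Sharpness of the assumptions}

The first example shows that a single zero coordinate really requires a condition on $\lambda_p^{(n)}$. The second shows that Theorem~\ref{thm:main} fails for $c=2$.

\begin{example}\label{ex:zero}
Let $\beta=(1,0)'$ and $\Lambda^{(n)}=(1+\sqrt n\log n,\,1)'$. Then \eqref{eq:small} holds, and so does \eqref{eq:oldgap} with $\delta=1/2$. However, the event $\patt(\bslope_n)\to\patt(\beta)$ has probability zero.
\end{example}

\begin{example}\label{ex:two}
Let $\beta=(1,1)'$ and $\Lambda^{(n)}=2\sigma\sqrt{n\log n}\;(2,1)'$, and let the $\eps^{(n)}$ be independent. Then almost surely $\patt(\bslope_n)\ne\patt(\beta)$ for infinitely many $n$.
\end{example}

\appendix
\section{Appendix}

Below, $Z$ is a standard normal variable.

\begin{proof}[Proof for Example~\ref{ex:zero}]
The quotient in \eqref{eq:oldgap} equals $1$, and Theorem~\ref{thm:main}(b) applies. Up to a null set, the patterns therefore converge to $\patt(\beta)$ exactly when $n|y_2|\le1$ for all large $n$. By Fatou's lemma, the probability of this event is at most
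\[
\liminf_{n\to\infty}\P(n|y_2|\le1)=\lim_{n\to\infty}\P\big(\sigma\sqrt n\,|Z|\le1\big)=0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof for Example~\ref{ex:two}]
If the pattern is recovered, then $b_1=b_2>0$. For $u=\pm(e_1-e_2)$ we then have $u'b=0$ and $d=u$, so \eqref{eq:first} gives
\[
n|y_1-y_2|\le\lambda_1^{(n)}-\lambda_2^{(n)}=2\sigma\sqrt{n\log n}.
\]
As $n(y_1-y_2)\sim N(0,2n\sigma^2)$, this inequality fails with probability
\[
\P\big(|Z|>\sqrt{2\log n}\,\big)=\frac{1+o(1)}{n\sqrt{\pi\log n}} .
\]
These failures are independent and their probabilities have an infinite sum. By the second Borel--Cantelli lemma, infinitely many of them occur almost surely.
\end{proof}

\end{document}
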